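# Period Approximation using Refractory Neurons in Feedforward Spiking Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedforward spiking neural network (SNN) can change the period of a spike train without any recurrent connection. The main theorem of She, Dash and Mukhopadhyay (2022) states that one leaky integrate-and-fire neuron per layer, together with skip-layer connections, suffices to turn any input period into any target period, up to an arbitrarily small error. Their argument selects taps from a delay line, appends a counting neuron with vanishing leak, and separates cases according to which period is longer. We prove the theorem in a few lines by setting the refractory period equal to the target. All neurons are identical, all conductances are equal, and a single rounding formula describes every layer. The output is exactly periodic from its first spike, and the depth is optimal in the worst case up to a constant factor.

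## 1 INTRODUCTION

A leaky integrate-and-fire (LIF) neuron remembers the past in two ways. Its membrane potential accumulates recent inputs, and its refractory period keeps it silent for a fixed time after it fires. This memory lets a feedforward SNN process temporal signals. She et al. (2022, Theorem 1) make the point precise for periodic signals: for any input period and any target period, a network with one neuron per layer and skip-layer connections maps the first to within $\epsilon$ of the second.

Their construction uses the membrane potential to count spikes. In this work we use the refractory period instead. A strongly driven neuron fires on the first spike that reaches it after it recovers. If spikes arrive less than $\epsilon$ apart, its firing interval is therefore within $\epsilon$ of its refractory period. A chain with skip-layer connections supplies these closely spaced spikes. The contributions are:

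- We give a self-contained proof of the theorem in its original model. The proof needs no spike counting, leak estimate, selection of taps or case distinction.
- The network uses one type of neuron and one conductance. Only two numbers, the refractory period and the neuron delay, depend on the pair of periods.
- In three complements, none needed for the theorem, we treat a prescribed short refractory period, aperiodic inputs, and the necessary depth.

## 2 RELATED WORK

Approximation by SNN has been studied through emulation of sigmoidal networks (Maass, 1997) and through neurons with self-connections (Zhang & Zhou, 2022). Hundrieser et al. (2025) represent large classes of maps between spike trains exactly. In their model output spikes occur only at input spike times, so an output period is always a multiple of the input period. These results address different questions from ours.

The closest work, and the only earlier proof of the theorem known to us, is that of She et al. (2022, Appendices A and B). For a target shorter than the input period, they keep every $i$-th tap of a delay line. For a longer target, they first approximate a $k$-th part of it within $\epsilon/k$. They then append a neuron that fires on every $k$-th spike, obtained from a lemma in which the leak tends to zero. Their argument computes the spacing within the burst caused by one input spike, but does not examine the spacing between bursts. We keep their delay line and replace the other steps. In our construction the bursts join up exactly.

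Both of our ingredients are familiar. A chain whose neurons all feed one output is also the elementary timer described by Hitron & Parter (2019). A device that registers an event and then ignores further events for a fixed time is the classical type I counter (Feller, 1948), and such dead times have long been used to model neural refractoriness (Teich et al., 1978). Our observation is that these two ingredients alone prove the theorem.

## 3 APPROXIMATION THEORY OF REFRACTORY SNN

### 3.1 DEFINITIONS AND NOTATIONS

**Definition 1** *Spike Sequence* A spike sequence is an increasing sequence of times tending to infinity. Its *gaps* are the differences between consecutive times. It has *period* $t$ if every gap equals $t$.

**Definition 2** *Minimal-layer-size Network* Such a network has one neuron $n_j$ in each layer $j$. The input enters $n_1$, each neuron feeds the next, and the last neuron gives the output. A *skip-layer connection* $(i,j)$ is an additional synapse from $n_i$ to $n_j$, where $j\ge i+2$. The neurons that carry spikes from input to output form a *memory pathway*.

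**Definition 3** *Tapped Chain $N_m$* For $m\ge2$, $N_m$ is the minimal-layer-size network on $n_1,\dots,n_{m+1}$ with skip-layer connections $(j,m+1)$ for $1\le j\le m-1$. Thus each of $n_1,\dots,n_m$ feeds the output neuron $n_{m+1}$.

**Notations** Fix $0<T_{min}<T_{max}$ and $\epsilon>0$. A spike takes time $t_{nd}>0$, the *neuron delay*, to cross any connection between neurons. As in She et al. (2022), $t_{nd}$ is common to the whole network and is chosen as part of the construction. We write $P(t_{in})$ for the output period when the input has period $t_{in}$.

### 3.2 MODELING OF REFRACTORY NEURON

We use the LIF model of She et al. (2022, Section 3.2):

$$\tau_m\frac{dv}{dt}=a+R_mI-v. \tag{1}$$

A spike arriving through a synapse of conductance $G$ is a Dirac current, and raises $v$ by $R_mG/\tau_m$. When $v$ exceeds $v_{th}$, the neuron fires, and $v$ is held at $v_{reset}$ for the refractory period $r$. Spikes that arrive less than $r$ after a firing are therefore lost. Every neuron starts at $v_{reset}$, outside its refractory period.

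We take $a=v_{reset}=0$, $v_{th}=1$ and $R_m=\tau_m$, with $\tau_m>0$ arbitrary. Such a neuron is called a *trigger* if all its incoming synapses have $G=2$.

**Remark** The potential of a trigger is $0$ between arrivals, and any arrival that is not lost takes it above threshold. Hence:

> $(\ast)$ A trigger fires exactly when a spike arrives outside its refractory period.

The particular constants do not matter. Rule $(\ast)$ holds whenever $a,v_{reset}<v_{th}$ and $R_mG/\tau_m>v_{th}-\min(a,v_{reset})$, because between arrivals $v$ then stays between $v_{reset}$ and $a$.

### 3.3 APPROXIMATION THEOREM

Lemma 1 shows that a trigger rounds its refractory period up to a multiple of its input period. Applying it along the tapped chain gives Theorem 1, the theorem of She et al. (2022). Formal proofs are in the appendix.

**Lemma 1** *A trigger with refractory period $r>0$ that receives a spike sequence of period $t$ fires at the first arrival, and from then on with period $\lceil r/t\rceil\,t\in[r,r+t)$.*

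*Proof Sketch.* (Formal proof in Appendix A) After each firing, the trigger waits for the least multiple of $t$ that is at least $r$.

**Theorem 1** *For every $\epsilon>0$ and every $(t_{in},t_{out})\in[T_{min},T_{max}]^2$, some minimal-layer-size network with skip-layer connections has a memory pathway whose output period satisfies $|P(t_{in})-t_{out}|<\epsilon$.*

*Proof Sketch.* (Formal proof in Appendix B) Build $N_m$ from triggers with $r=t_{out}$. The first neuron fires with some period $L\ge r$. With $t_{nd}=L/m$, the $m$ delayed copies of its spikes interleave into a sequence of period $t_{nd}$. The last neuron rounds $t_{out}$ up to a multiple of $t_{nd}$, and $t_{nd}<\epsilon$ for large $m$.

### 3.4 NETWORK STRUCTURE AND PARAMETER CHOICES

The proof of Theorem 1 chooses a refractory period, a delay and a depth. We now examine each choice. First, if the refractory period is short and cannot be adjusted, one conductance can take over its role. This variant borrows the counting neuron of She et al. (2022), but places it before the chain and treats its leak exactly.

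**Lemma 2** *For any prescribed $\tau_m>0$ and $0\le r<T_{min}$, Theorem 1 holds with a tapped chain in which every conductance, except that of the input synapse, equals $2$.*

*Proof Sketch.* (Formal proof in Appendix C) Make $n_1$ fire on every $p$-th input spike. The chain then outputs period $p\,t_{in}/m$.

Second, if we ask only that each output gap be close to the target, then any small delay works, and one network serves all inputs.

**Lemma 3** *Build $N_m$ from triggers with $r=t_{out}\in[T_{min},T_{max}]$, $t_{nd}\le\epsilon$ and $m\,t_{nd}\ge2T_{max}$. For every input sequence with gaps at most $T_{max}$, periodic or not, the output is a spike sequence with all gaps in $[t_{out},t_{out}+\epsilon)$.*

*Proof Sketch.* (Formal proof in Appendix C) Each spike of $n_1$ sends the output neuron a burst long enough to last until the next burst begins. After recovering, the output neuron therefore waits less than $t_{nd}$.

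Third, an exactly periodic output generally requires a delay matched to the input, and may require many layers.

**Lemma 4** *Consider a minimal-layer-size network of $M$ LIF neurons, each with $a,v_{reset}<v_{th}$. If it maps period $t_{in}$ to a period $P$ that is not an integer multiple of $t_{in}$, then $t_{nd}/t_{in}$ is rational and $|P-t_{in}|\ge t_{in}/M$.*

*Proof Sketch.* (Formal proof in Appendix C) Modulo $t_{in}$, the output spike times take at most $M$ values.

**Remark** Let $\epsilon\le T_{max}-T_{min}$, $t_{in}=T_{max}$ and $t_{out}=T_{max}-\epsilon$. Any admissible $P$ satisfies $0<t_{in}-P<2\epsilon$, so Lemma 4 forces more than $T_{max}/(2\epsilon)$ layers. The network in Appendix B can be built with $2T_{max}/\epsilon+O(1)$ layers.

## 4 CONCLUSION

We have derived the approximation theorem of She et al. (2022) from two elementary facts. A tapped chain subdivides a period evenly, and a refractory neuron rounds up to the resulting grid. Together they produce both shorter and longer periods with identical neurons, at any leak rate, and with depth of the optimal order.

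## REFERENCES

W. Feller. On probability problems in the theory of counters. In *Studies and Essays Presented to R. Courant*, pp. 105–115, 1948.

Y. Hitron and M. Parter. Counting to ten with two fingers: Compressed counting with spiking neurons. arXiv:1902.10369, 2019.

S. Hundrieser, P. Tuchel, I. Kong, and J. Schmidt-Hieber. On the universal representation property of spiking neural networks. arXiv:2512.16872, 2025.

W. Maass. Fast sigmoidal networks via spiking neurons. *Neural Computation*, 9(2):279–304, 1997.

X. She, S. Dash, and S. Mukhopadhyay. Sequence approximation using feedforward spiking neural network for spatiotemporal learning: Theory and optimization methods. In *International Conference on Learning Representations*, 2022.

M. C. Teich, L. Matin, and B. I. Cantor. Refractoriness in the maintained discharge of the cat's retinal ganglion cell. *Journal of the Optical Society of America*, 68:386, 1978.

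S.-Q. Zhang and Z.-H. Zhou. Theoretically provable spiking neural networks. In *Advances in Neural Information Processing Systems 35*, 2022.

## A TRIGGER DYNAMICS

**Lemma 1** A trigger with refractory period $r>0$ that receives a spike sequence of period $t$ fires at the first arrival, and from then on with period $\lceil r/t\rceil\,t\in[r,r+t)$.

*Proof.* By $(\ast)$, the trigger fires at the first arrival. If it fires at time $s$, the later arrivals are at $s+t,s+2t,\dots$, so it next fires at $s+kt$ for the least $k$ with $kt\ge r$. ∎

## B PROOF OF THEOREM 1

**Theorem 1** For every $\epsilon>0$ and every $(t_{in},t_{out})\in[T_{min},T_{max}]^2$, some minimal-layer-size network with skip-layer connections has a memory pathway whose output period satisfies $|P(t_{in})-t_{out}|<\epsilon$.

*Proof.* Take an integer $m>\max(1,2T_{max}/\epsilon)$, and build $N_m$ from triggers with $r=t_{out}$. By Lemma 1, $n_1$ fires with a period $L$ satisfying $r\le L\le2T_{max}$, say at times $kL$ for $k=0,1,2,\dots$. Set $t_{nd}=L/m<\epsilon$.

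Since $L\ge r$, none of $n_2,\dots,n_m$ loses a spike. So for $1\le j\le m$, neuron $n_j$ fires at times $kL+(j-1)t_{nd}$. These spikes reach $n_{m+1}$ at times

$$kL+j\,t_{nd}=(km+j)\,t_{nd},\qquad k\ge0,\quad 1\le j\le m. \tag{2}$$

The numbers $km+j$ run through the positive integers, so $n_{m+1}$ receives a sequence of period $t_{nd}$. By Lemma 1, its output has period $P(t_{in})\in[t_{out},\,t_{out}+t_{nd})$. ∎

**Remark** One could instead adopt the convention that a spike arriving exactly $r$ after a firing is lost. Lemma 1 then gives the least multiple of $t$ exceeding $r$, which lies in $(r,r+t]$. The same proof applies, with $r<L\le 2T_{max}$ and $0<P(t_{in})-t_{out}\le t_{nd}<\epsilon$.

## C PARAMETER CHOICES IN THE NETWORK

**Lemma 2** For any prescribed $\tau_m>0$ and $0\le r<T_{min}$, Theorem 1 holds with a tapped chain in which every conductance, except that of the input synapse, equals $2$.

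*Proof.* Take an integer $m\ge\max(2,T_{max}/\epsilon)$, and let $p=\lceil m\,t_{out}/t_{in}\rceil$. Put $c_j=\sum_{i=0}^{j-1}e^{-i\,t_{in}/\tau_m}$, so that $0=c_0<c_1<c_2<\cdots$. Give the input synapse conductance $G=2/(c_{p-1}+c_p)$.

Since $r<t_{in}$, neuron $n_1$ loses no input. Starting from $0$, its potential on receiving the $j$-th spike is $Gc_j$ by (1), until it fires. This value first exceeds $1$ at $j=p$, so $n_1$ fires with period $L=p\,t_{in}$.

Set $t_{nd}=L/m$, which lies in $[t_{out},t_{out}+\epsilon)$. Since $L>r$, the chain loses no spike, and as in (2) the output neuron receives period $t_{nd}$. Since $t_{nd}>r$, it fires at every arrival. Hence $P(t_{in})=t_{nd}$. ∎

**Lemma 3** Build $N_m$ from triggers with $r=t_{out}\in[T_{min},T_{max}]$, $t_{nd}\le\epsilon$ and $m\,t_{nd}\ge2T_{max}$. For every input sequence with gaps at most $T_{max}$, periodic or not, the output is a spike sequence with all gaps in $[t_{out},t_{out}+\epsilon)$.

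*Proof.* By $(\ast)$, the gaps of $n_1$ lie in $[r,r+T_{max})\subseteq[r,m\,t_{nd}]$. The chain therefore loses no spike, and a firing of $n_1$ at time $s$ reaches $n_{m+1}$ at the times $s+j\,t_{nd}$, $1\le j\le m$.

The output neuron fires at its first arrival. Suppose it fires at time $u$, and let $s$ be the last firing time of $n_1$ strictly before $u+r$. Then $0<u+r-s\le m\,t_{nd}$, so one of the times $s+j\,t_{nd}$ lies in $[u+r,u+r+t_{nd})$. By $(\ast)$, the next output spike lies in this interval too. ∎

**Lemma 4** Consider a minimal-layer-size network of $M$ LIF neurons, each with $a,v_{reset}<v_{th}$. If it maps period $t_{in}$ to a period $P$ that is not an integer multiple of $t_{in}$, then $t_{nd}/t_{in}$ is rational and $|P-t_{in}|\ge t_{in}/M$.

*Proof.* Such neurons can fire only when a spike arrives. Measured from the first input spike, every output spike time therefore has the form $k\,t_{in}+j\,t_{nd}$, with integers $k\ge0$ and $0\le j<M$.

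Among $M+1$ consecutive output spikes, two share the same $j$. Subtracting their times gives $qP=p\,t_{in}$ for integers $p$ and $1\le q\le M$. Since $p\ne q$, we get $|P-t_{in}|\ge t_{in}/M$.

Subtracting two consecutive output times gives $P=k'\,t_{in}+j'\,t_{nd}$ for integers $k',j'$. Here $j'\ne0$, because $P$ is not an integer multiple of $t_{in}$. Thus $t_{nd}/t_{in}=(p/q-k')/j'$ is rational. ∎
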